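# Disjoint-Support Factors of Low Rank Matrices: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disjoint-support basis summarizes a matrix by $k$ factors, no two of which are non-zero in the same column. Jha showed that for an $n\times p$ matrix of rank $r$, with $r$ and $k\le p$ constant, an optimal basis can be computed in time $O(p^{rk+4})$ by visiting the regions of a hyperplane arrangement. In this paper, we give a short, self-contained proof that needs no arrangement and no general position assumption. We show that optimal supports can be read off the least-norm solution of at most $rk$ linear equations, taken from an explicit list of length $O(p)$. Trying all choices takes time $O(p^{rk+1})$, plus $O(np)$ to read and factor the input. Time is measured in real arithmetic, with $r\times r$ eigenproblems at unit cost.

## 1 Introduction

A *disjoint-support basis*, or *DS*-basis, is a set of $k$ unit vectors with non-overlapping supports, chosen to approximate the rows of a data matrix as well as possible. For example, if each row holds the weekly sales of an item, a *DS*-basis splits the year into $k$ groups of weeks and fits one curve to each group. Jha [1] proposed it for estimating seasonality, because such curves stay orthogonal on any stretch of weeks, however short the history of an item.

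The difficulty lies in choosing the supports. There are $k^p$ ways to distribute $p$ columns among $k$ factors, and the problem is NP-hard for every fixed $k\ge3$ [1]. The main algorithmic result of [1], its Theorem 1, is that time $O(p^{rk+4})$ suffices when the rank $r$ and the number of factors $k$ are constants. The argument cuts an $rk$-dimensional space by $O(p)$ hyperplanes and takes one candidate from each region. A complete proof along these lines needs three things: a bound on the number of regions, an algorithm that lists the regions of a degenerate arrangement, and a treatment of optima that lie on a boundary.

In this paper, we replace all three by one elementary fact: the shortest solution of a system of linear inequalities in $d$ variables is the shortest solution of at most $d$ of the corresponding equations. We write down a single system whose solutions all give the same optimal supports. Its right-hand sides are $0$ and $1$, placed so as to encode a rule for breaking ties. The algorithm then only has to guess $rk$ equations. For constant $r$ and $k$, it takes time $O(np+p^{rk+1})$ in the model stated in Sect. 2. The proof uses nothing beyond basic linear algebra.

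Sect. 2 discusses earlier work and fixes the problem. Sect. 3 contains the algorithm and the full proof, followed by a corollary for rational input. The hardness and approximation theorems of [1], and its remarks on sparsity, are separate results that we do not treat.

## 2 Background and Related Work

**Related Work** The starting point of Sect. 3.1 is to describe supports by $k$ auxiliary vectors in $\mathbb R^r$. We take this from [1], and it appears earlier in the approximation scheme of Asteris et al. [2]. The arrangement in [1] can be traversed by the methods of [3, 4], which our proof makes unnecessary. A careful use of [3] would also improve on $O(p^{rk+4})$, so our claim is a simpler proof and not a best possible exponent.

Other exact algorithms rest on similar or heavier geometry. Del Pia [5] and Han, Li and Li [6] solve a more general problem, in which each support also has a size limit. They combine arrangements in a lifted space with network flows, and their exponents are quadratic in $r$. Bentert et al. [7] solve the related projective clustering problem by sampling the sign conditions of a family of polynomials. Asteris, Papailiopoulos and Karystinos [8] find a single sparse component by solving small linear systems that locate ties between coordinates.

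The tool we use instead is classical. Replacing strict inequalities by unit margins and passing to a small subsystem is the usual way to bound the weights of a threshold function [9]. Lemma 2 is the principle behind support vectors [10], and system (4) is a signed variant of the multiclass margin constraints of [11]. Closest in spirit are Daniely and Shalev-Shwartz [12], who use a least-norm point to compress a sample labeled by a $d$-parameter multiclass linear predictor to $d$ examples. Our contribution is to apply this principle, with margins that absorb all ties, in place of the arrangement. We are not aware of an earlier proof of the theorem by this route.

**Notation** We write $[p]=\{1,\dots,p\}$, and $v_i$ for column $i$ of a matrix $V$. Norms are Euclidean, with $r\times k$ matrices viewed as vectors in $\mathbb R^{rk}$. The largest eigenvalue of a matrix with real spectrum is $\lambda_{\max}$. A solvable system of linear equations has a unique solution of least norm, which is $0$ for the empty system.

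**Problem Statement** Let $Y$ be a real $n\times p$ matrix of rank $r\ge1$ with all entries known, and let $1\le k\le p$. A $k\times p$ matrix $H$ is *feasible* if its rows have disjoint supports and $HH^T=I$. We want a feasible $H$ that maximizes
$$\mathrm{Tr}(HY^TYH^T)=\|YH^T\|_F^2 .$$
Together with $W=YH^T$, such an $H$ minimizes $\|Y-WH\|_F^2$.

As in [1], $r$ and $k$ are constants, and the algorithm may compute singular values and vectors. Precisely, we charge unit cost for real arithmetic, comparisons, square roots, and a top eigenpair of a symmetric $r\times r$ matrix. The bound in [1] has no term in $n$, and the algorithm there receives $Y$ already factored. We list the $O(np)$ cost of factoring $Y$ and forming $W$ separately.

## 3 Computing *DS*-Basis

We first restate the problem as a search over labelings of the columns. We then show that small linear systems produce every labeling that matters, and finally put the two steps together.

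### 3.1 From Bases to Labelings

Gram–Schmidt gives $Y=UV$ in time $O(np)$, where $V$ is $r\times p$ and $U^TU=I$. The objective is then $\|VH^T\|_F^2$. A *labeling* is a map $c:[p]\to[k]$, and its *score* is

$$f(c)=\sum_{j=1}^k\lambda_{\max}\Big(\sum_{i:\,c(i)=j}v_iv_i^T\Big)=\max_{\|z_1\|=\dots=\|z_k\|=1}\ \sum_{i=1}^p\big(z_{c(i)}^Tv_i\big)^2 .\tag{1}$$

The second equality is the Rayleigh characterization of $\lambda_{\max}$, applied to each $j$.

**Lemma 1 (It suffices to maximize the score).** *(a) Every feasible $H$ has objective at most $f(c)$ for some labeling $c$. (b) From any labeling $c$, a feasible $H$ with objective at least $f(c)$ can be computed in time $O(p)$.*

*Proof.* Suppose first that $c$ uses every label, and let $M_j$ consist of the columns of $V$ with label $j$. Over unit vectors $h$ supported on these columns, the maximum of $\|Vh\|^2$ is $\lambda_{\max}(M_jM_j^T)$, the $j$-th term of $f(c)$. It is attained by normalizing $M_j^Tu$ and padding with zeros, where $u$ is a top eigenvector of $M_jM_j^T$. If $M_j=0$, any such $h$ attains it.

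The objective is the sum of $\|Vh\|^2$ over the rows $h^T$ of $H$. This proves (b) for such $c$. It also proves (a): label each column of $H$ by the row in which it is non-zero, and label zero columns arbitrarily.

Now suppose a label $j$ is unused. Since $k\le p$, some label $l$ is used twice, and we move one of its columns to $j$. Putting $z_j=z_l$ in (1) shows that the score does not drop. After fewer than $k$ moves every label is used. ∎

For any $r\times k$ matrix $Z$, with columns of arbitrary length, define the labeling

$$c_Z(i)=\text{the smallest } j \text{ that maximizes } |z_j^Tv_i| .\tag{2}$$

Choose $c$ and unit vectors $z_1,\dots,z_k$ that jointly maximize the last sum in (1). Replacing $c$ by $c_Z$ decreases no term of that sum. Hence *some labeling of the form $c_Z$ has maximum score*.

### 3.2 Labelings from Least-Norm Solutions

**Lemma 2 (At most $d$ equations give a solution).** *If a finite system $a_t^Tx\ge b_t$ in $\mathbb R^d$ is solvable, then one of its solutions is the least-norm solution of at most $d$ of the equations $a_t^Tx=b_t$.*

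*Proof.* The solution set is closed and non-empty, so it has a point $x^*$ of least norm. Call $t$ *tight* if $a_t^Tx^*=b_t$. Pick at most $d$ tight indices whose vectors span all the tight $a_t$. Then $x^*$ solves the chosen equations.

Suppose a shorter $x$ solves them too. Then $x-x^*$ is orthogonal to every tight $a_t$. So the point $x^*+\epsilon(x-x^*)$ satisfies the tight inequalities for all $\epsilon$, and the others for small $\epsilon>0$. For $0<\epsilon<1$ it is shorter than $x^*$, a contradiction. ∎

Let $E$ be the following list of at most $6k^2p$ linear equations in an unknown $r\times k$ matrix $X$:

$$(x_l\pm x_j)^Tv_i=b,\qquad i\in[p],\quad l\ne j\in[k],\quad b\in\{-1,0,1\}.\tag{3}$$

For a solvable set $T\subseteq E$, let $X_T$ be its least-norm solution.

**Lemma 3 (Every $c_Z$ comes from $rk$ equations).** *For every $Z$ there is a solvable $T\subseteq E$ with $|T|\le rk$ and $c_{X_T}=c_Z$.*

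*Proof.* Write $c=c_Z$, and choose signs $s_i=\pm1$ with $s_iz_{c(i)}^Tv_i\ge0$. Consider the conditions

$$s_i\,x_{c(i)}^Tv_i\ \ge\ |x_j^Tv_i|+\begin{cases}1&\text{if } j<c(i),\\ 0&\text{if } j>c(i),\end{cases}\qquad i\in[p],\ j\ne c(i).\tag{4}$$

By (2), $s_iz_{c(i)}^Tv_i-|z_j^Tv_i|$ is positive for $j<c(i)$ and non-negative for $j>c(i)$. So a large multiple of $Z$ satisfies (4).

Conversely, if $X$ satisfies (4), then $|x_{c(i)}^Tv_i|$ exceeds $|x_j^Tv_i|$ for $j<c(i)$ and is at least as large for $j>c(i)$. So every solution has $c_X=c$.

Each condition in (4) is a pair of linear inequalities, one for each sign of $x_j^Tv_i$. The corresponding equations, multiplied by $s_i$, belong to $E$. By Lemma 2 with $d=rk$, some solution of (4) equals $X_T$ for a set $T\subseteq E$ with $|T|\le rk$. ∎

The matrix $X_T$ need not be close to $Z$ or have unit columns, since only its labeling is used. Zero columns, repeated columns and ties in $V$ need no separate treatment.

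### 3.3 *DS*-Basis for Low Rank Matrices

Algorithm 1 tries every set $T$ that Lemma 3 could produce.

> **Input:** $n\times p$ matrix $Y$ of rank $r$, number of factors $k$
> **Output:** $W$, $H$
>
> 1. Factor $Y=UV$ with $U^TU=I$, and form the list $E$ in (3).
> 2. For each solvable $T\subseteq E$ with $|T|\le rk$, compute $X_T$, the labeling $c_{X_T}$, and its score.
> 3. Turn a labeling of highest score into $H$ by Lemma 1(b).
> 4. Return $W=YH^T$ and $H$.

**Algorithm 1:** *DS*-basis from least-norm solutions

**Theorem 1 (An optimal *DS*-basis at constant rank takes polynomial time).** *Fix $r$ and $k$, and let $Y$ be any real $n\times p$ matrix of rank $r$ with $p\ge k$. In the model of Sect. 2, Algorithm 1 returns an optimal DS-basis of $Y$. It spends time $O(np)$ factoring $Y$ and forming $W$, and time $O(p^{rk+1})$, in particular $O(p^{rk+4})$, on everything else.*

*Proof.* By Sect. 3.1, some $c_Z$ has maximum score, and by Lemma 3, step 2 produces it. By Lemma 1, the output is optimal.

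There are at most $(6k^2p+1)^{rk}=O(p^{rk})$ sets $T$. For each, testing solvability and finding $X_T$ is linear algebra of constant size. The labeling and the $k$ matrices in (1) take time $O(p)$, and their top eigenvalues take constant time. Step 3 adds $O(p)$. ∎

**Implications for Rational Input.** The entries of an optimal $H$ can be irrational even when $Y$ is rational. Its supports can still be found without an eigenvalue routine. For this corollary only, we use Tarski's theorem [13]: every first-order formula over $(\mathbb R,+,\cdot,<)$ is equivalent to a Boolean combination of polynomial inequalities, with integer coefficients, in its free variables.

**Corollary 1 (Optimal supports in rational arithmetic).** *Fix $r$ and $k$. For a rational $n\times p$ matrix $Y$ of rank $r$ with $p\ge k$, a labeling of maximum score can be found with $O(np+p^{rk+1})$ arithmetic operations and comparisons on rationals of polynomial bit length.*

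*Proof.* By Gaussian elimination, write $Y=U'V'$, where $V'$ consists of $r$ independent rows of $Y$. Then $V=BV'$ and $U'=UB$ for an invertible $B$. Since $z^Tv_i=(B^Tz)^Tv_i'$, the matrices $V$ and $V'$ give the same family of labelings (2). Lemma 3 applies equally to $V'$, so we generate the candidates from $V'$, and every $X_T$ is rational.

Put $G=U'^TU'=B^TB$ and $A_j=\sum_{i:\,c(i)=j}v_i'v_i'^T$. The matrix $BA_jB^T$ is similar to the rational matrix $GA_j$, so $f(c)=\sum_j\lambda_{\max}(GA_j)$. Thus $f(c)>f(c')$ is a first-order formula in the entries of $2k$ rational $r\times r$ matrices, and the formula depends only on $r$ and $k$. By Tarski's theorem it can be evaluated with a constant number of operations.

Every number computed comes from the input through a bounded number of stages, each a constant-size computation or a sum of at most $\max(n,p)$ terms. Bit lengths therefore stay polynomial. ∎

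## References

[1] A. Jha, "Disjoint-support factors and seasonality estimation in e-commerce," in *ECML PKDD*, 2017.

[2] M. Asteris, D. Papailiopoulos, A. Kyrillidis, and A. G. Dimakis, "Sparse PCA via bipartite matchings," in *Advances in Neural Information Processing Systems*, pp. 766–774, 2015.

[3] H. Edelsbrunner, J. O'Rourke, and R. Seidel, "Constructing arrangements of lines and hyperplanes with applications," *SIAM Journal on Computing*, vol. 15, no. 2, pp. 341–363, 1986.

[4] D. Avis and K. Fukuda, "Reverse search for enumeration," *Discrete Applied Mathematics*, vol. 65, pp. 21–46, 1996.

[5] A. Del Pia, "Sparse PCA on fixed-rank matrices," arXiv:2201.02487, 2022.

[6] S. Han, L. Li, and Y. Li, "A geometric perspective on polynomially solvable convex maximization," arXiv:2604.27427, 2026.

[7] M. Bentert, F. V. Fomin, P. A. Golovach, S. Saha, S. Seetharaman, K. Simonov, and A. Upasana, "Line cover and related problems," in *STACS*, 2026. arXiv:2512.17268.

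[8] M. Asteris, D. S. Papailiopoulos, and G. N. Karystinos, "The sparse principal component of a constant-rank matrix," *IEEE Transactions on Information Theory*, vol. 60, no. 4, pp. 2281–2290, 2014.

[9] S. Muroga, *Threshold Logic and Its Applications*. Wiley, 1971.

[10] C. Cortes and V. Vapnik, "Support-vector networks," *Machine Learning*, vol. 20, pp. 273–297, 1995.

[11] K. Crammer and Y. Singer, "On the algorithmic implementation of multiclass kernel-based vector machines," *Journal of Machine Learning Research*, vol. 2, pp. 265–292, 2001.

[12] A. Daniely and S. Shalev-Shwartz, "Optimal learners for multiclass problems," in *COLT*, 2014. arXiv:1405.2420.

[13] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
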